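# Recovery Threshold and Limit Error of the Smoothed Frank-Wolfe Algorithm for the $m$-Exact-Sparse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an oversized $\ell_1$ ball, the Frank-Wolfe algorithm fits an $m$-sparse signal of $\mathbb R^d$ exponentially fast. It is known to return the sparse expansion under a coherence condition, which allows at most $m=O(\sqrt d)$. We determine what happens beyond that condition on Gaussian dictionaries, when each line-search step carries a small random relative error. The threshold for exact recovery is $m\asymp\sqrt d$, even for one signal fixed in advance. Above it the iterates converge to a dense vector. Up to $m\asymp d/\log(n/d)$, where $n$ is the number of atoms, the relative error of this vector is $\exp(-e^{\Theta(d/m)})$. The same results hold for Matching Pursuit.

## I. Introduction

### A. The $m$-Exact-Sparse problem

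A *dictionary* is a matrix $\Phi=[\varphi_1\cdots\varphi_n]\in\mathbb R^{d\times n}$ with unit-norm columns, called *atoms*. Let $y=\Phi x^*$, where $x^*$ has a support $S$ of size $m$. The $m$-Exact-Sparse problem asks for an $m$-sparse solution of $\Phi x=y$.

Cherfaoui, Emiya, Ralaivola and Anthoine [1] approach it by running the Frank-Wolfe algorithm (FW) [2] on
$$\min_x\ \tfrac12\|y-\Phi x\|_2^2\quad\text{s.t.}\quad\|x\|_1\le\beta. \tag{1}$$
Their exponential rate requires $\beta>\|x^*\|_1$. When $n>d$, such a radius gives (1) a continuum of minimizers, and the path of the algorithm decides which one is reached.

They prove that the limit is $x^*$ when $m<\frac12(\mu^{-1}+1)$, where $\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$ is the coherence. For $n\ge2d$, the Welch bound $\mu\ge(2d)^{-1/2}$ restricts this to $m=O(\sqrt d)$. Their simulations on Gaussian dictionaries show fast convergence at larger sparsities, and they leave the tightness of the bound open.

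### B. Related work

The condition of [1] is the one used by Tropp [3] for Orthogonal Matching Pursuit (OMP), and by Gribonval and Vandergheynst [4] for Matching Pursuit (MP) [5].

For several algorithms, this square-root barrier disappears on random dictionaries. Basis Pursuit succeeds up to $m\asymp d/\log(n/d)$ [6], [7]. Tropp and Gilbert [8] proved that OMP recovers a fixed signal up to $m\asymp d/\log n$, and Zhang [9] obtained a uniform guarantee by allowing extra iterations. Rauhut's negative results for greedy methods [10] concern signals chosen after the dictionary.

Unlike OMP, neither MP nor FW refits the selected atoms, and in general they do not terminate. A wrong selection may be corrected later, so it does not by itself prevent convergence to $x^*$.

The closest earlier results on these two algorithms concern rates:

- Beck and Teboulle [11] proved exponential decay of the FW residual for strictly feasible linear systems.
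- Locatello et al. [12] related FW with a large radius to MP.
- Kueck, Luo and Spindler [13] obtained polynomial rates for MP under sparse eigenvalue conditions.
- Vijaykumar [14] used metric entropy to bound the speed of FW on random polytopes.

None of these identifies the limit of the iterates beyond the square-root barrier.

We borrow from [8] the comparison with a run on a smaller dictionary, which is independent of the remaining atoms. Random damping of an exact line search appears in Raydan and Svaiter [15]. Analyzing an algorithm under a small random perturbation follows the spirit of smoothed analysis [16].

### C. Main Results

We multiply each exact line-search step by an independent uniform number in $[1-\varepsilon,1]$. In the two statements below, $\varepsilon>0$ and $\beta/\|x^*\|_1>1$ are arbitrary constants, the dictionary is Gaussian with $2d\le n\le\exp(d^{1/4})$, and $x^*$ is fixed with nonzero entries of comparable size.

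**Featured Theorem 1.** *With high probability, the iterates converge to $x^*$ if $m\le\sqrt d/5$. If $m\le d/2$ exceeds a constant multiple of $\sqrt d$, they converge with high probability to a different vector, which has more than $d-m$ nonzero entries.*

The square-root barrier is therefore a property of the algorithm on typical instances. The second result explains why simulations do not reveal it.

**Featured Theorem 2.** *For $\sqrt d\lesssim m\lesssim d/\log(en/d)$, the limit $x_\infty$ satisfies, with probability at least $1-2e^{-cd/m}$,*
$$\log\log\frac{\|x^*\|_2}{\|x_\infty-x^*\|_2}\asymp\frac dm .$$

The constants depend polynomially on $1/\varepsilon$. For $m\ge d^{1/2+\alpha}$, a perturbation of size $d^{-c\alpha}$ already causes failure.

Our positive results include exact line search. The negative result needs the perturbation, and we do not prove it for $\varepsilon=0$.

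### D. Organization of the Paper

Section II describes the algorithm and the random model. Section III states the results precisely. Section IV discusses their meaning for simulations. The longer proofs are in the appendices.

## II. MP and FW Algorithms

### A. Frank-Wolfe with damped steps

Fix $\beta\in(\|x^*\|_1,\infty]$ and call
$$\eta=1-\|x^*\|_1/\beta\in(0,1]$$
the *slack*. Let $\omega_0,\omega_1,\ldots\in[\frac12,1]$ be damping factors.

**Algorithm 1.** Start from $x_0=0$. While $r_k=y-\Phi x_k$ is nonzero, repeat the following steps.

1. *Atom selection.* Put $\lambda_k=\|\Phi^tr_k\|_\infty$. Let $i_k$ be the smallest index attaining this maximum, and let $\sigma_k=\operatorname{sign}\langle\varphi_{i_k},r_k\rangle$.
2. *Step size.* Put $v_k=\sigma_k\varphi_{i_k}-\Phi x_k/\beta$, $\ t_k^*=\langle r_k,v_k\rangle/\|v_k\|_2^2$ and $t_k=\omega_kt_k^*$.
3. *Update.* Put $x_{k+1}=(1-t_k/\beta)x_k+t_k\sigma_ke_{i_k}$, so that $r_{k+1}=r_k-t_kv_k$.

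For $\omega_k\equiv1$ and finite $\beta$, this is the algorithm of [1] with step $\gamma_k=t_k/\beta$. For $\beta=\infty$, with $1/\beta=0$, it is MP with damped steps. All proofs cover both cases.

The algorithm is *$\varepsilon$-smoothed* if the $\omega_k$ are i.i.d., independent of $\Phi$, and have a density bounded by $1/\varepsilon$. This forces $\varepsilon\le\frac12$. A smoothed run almost surely never stops, because $r_{k+1}=0$ requires $\omega_k=1$.

**Lemma 1.** *For every dictionary, the iterates are feasible and satisfy*
$$t_k^*\ge\frac{\eta\lambda_k}4,\qquad 1-\frac{t_k^*}\beta\ge\frac{\eta^2}4,\qquad \|r_k\|_2^2-\|r_{k+1}\|_2^2\ge\eta\lambda_kt_k\ge\frac{\eta^2\lambda_k^2}8. \tag{2}$$
*If $\|r_k\|_2\le U\lambda_k$ for $k_1\le k<k_2$, then*
$$\sum_{k_1\le k<k_2}t_k\le\frac{2U}\eta\big(\|r_{k_1}\|_2-\|r_{k_2}\|_2\big). \tag{3}$$
*If also $\lambda_k\ge\Lambda$ in this range, then*
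$$\sum_{k_1\le k<k_2}\frac1{\lambda_k}\le\frac{24U^2}{\eta^2\Lambda}. \tag{4}$$

*Proof.* Suppose that $x_k$ is feasible, so that $\|v_k\|_2\le2$. Write $v_k=\tilde v+r_k/\beta$ with $\tilde v=\sigma_k\varphi_{i_k}-y/\beta$. We have $\|\tilde v\|_2\ge\eta$ and $\langle\tilde v,r_k\rangle\ge\eta\lambda_k$. Therefore
$$\langle v_k,r_k\rangle\ge\eta\lambda_k,\qquad \|v_k\|_2^2\ge\eta^2+\langle v_k,r_k\rangle/\beta .$$
This gives the first two inequalities of (2) and the feasibility of $x_{k+1}$. The decrease $\Delta_k=\|r_k\|_2^2-\|r_{k+1}\|_2^2$ equals $(2-\omega_k)t_k\langle v_k,r_k\rangle$, which gives the rest of (2).

For (3), sum the inequalities
$$t_k\le \frac{U\Delta_k}{\eta\|r_k\|_2}\le\frac{2U}\eta\big(\|r_k\|_2-\|r_{k+1}\|_2\big).$$
For (4), use $\lambda_k\ge\max(\Lambda,\|r_k\|_2/U)$ to get
$$\sum_k\frac1{\lambda_k}\le\frac8{\eta^2}\sum_k\frac{\Delta_k}{\lambda_k^3}\le\frac8{\eta^2}\int_0^\infty\frac{du}{\max(\Lambda,\sqrt u/U)^3}=\frac{24U^2}{\eta^2\Lambda}.\qquad\blacksquare$$

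The residuals lie in the range of $\Phi$, so some finite $U$ works for all $k$. Hence $r_k\to0$ exponentially. Since $\|x_{k+1}-x_k\|_1\le2t_k$, the iterates converge to a vector $x_\infty$ with $\Phi x_\infty=y$. We study
$$\mathrm{err}=\|x_\infty-x^*\|_2/\|x^*\|_2 .$$

### B. Gaussian dictionaries

From now on the atoms are independent and uniform on the unit sphere, that is, they are normalized Gaussian vectors. The vector $x^*$ and the radius $\beta$ are fixed. We assume that $d$ exceeds an absolute constant and that
$$2d\le n\le\exp(d^{1/4}),\qquad 1\le m\le d/2 .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

We use three standard facts. The first two are the restricted isometry property and the quotient property of Gaussian matrices [7, Chapters 9 and 11]. Normalizing the columns changes only their constants. With probability at least $1-e^{-cd}$,
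$$\tfrac12\|z\|_2\le\|\Phi z\|_2\le2\|z\|_2\quad\text{for all $s$-sparse $z$, if } d\ge Cs\log(en/s), \tag{5}$$
$$\|r\|_2^2\le\frac{Cd}{\log(en/d)}\|\Phi^tr\|_\infty^2\quad\text{for all } r\in\mathbb R^d. \tag{6}$$
The third concerns the squared norm $X$ of the projection of an atom on a fixed subspace of dimension $k<d$. By [17, Lemma 2.2],
$$\mathbb P(X\le u)\le(eud/k)^{k/2},\qquad \mathbb P(X\ge u)\le e^{-ud/4}\ \text{ if } u\ge6k/d. \tag{7}$$

For an $s$-sparse $z$ covered by (5), the identity $\|\Phi z\|_2^2=\langle z,\Phi^t\Phi z\rangle$ gives
$$\|\Phi z\|_2^2\le4s\|\Phi^t\Phi z\|_\infty^2. \tag{8}$$

**Lemma 2.** *There are absolute constants $C_0\ge1>c_0>0$ such that, with probability at least $1-e^{-cd}$:*

- *(G1) $\|\Phi z\|_2^2\le C_0\min(\|z\|_0,d)\,\|\Phi^t\Phi z\|_\infty^2$ for all $z$;*
- *(G2) every submatrix $\Phi_I$ with $|I|\le d/2$ has at least $|I|/2$ singular values that are at least $c_0$;*
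- *(G3) $\|y\|_2\le C_0\|x^*\|_2$.*

We call such a dictionary *regular*.

*Proof.* For (G1), use (8) if $\|z\|_0\le cd/\log(en/d)$, and (6) otherwise.

For (G2), fix $I$ of size $k\le d/2$. The determinant of $\Phi_I^t\Phi_I$ is the product of the squared distances $X_i$ from each column to the span of the preceding ones. Given those columns, (7) yields $\mathbb P(X_i\le u)\le(2eu)^{d/4}$, and hence $\mathbb EX_i^{-d/8}\le2(2e)^{d/8}$. For $c_0$ small enough, Markov's inequality gives
$$\mathbb P\big(\det\Phi_I^t\Phi_I\le(ec_0)^k\big)\le e^{-dk}.$$
A union bound over the at most $n^k$ sets of each size excludes all these events. The eigenvalues of $\Phi_I^t\Phi_I$ sum to $k$, so any subfamily of them has product at most $e^k$. If more than $k/2$ of them were below $c_0^2$, the determinant would be at most $(ec_0)^k$.

For (G3), combine $\mathbb Ee^{\langle u,y\rangle}\le\exp(\|u\|_2^2\|x^*\|_2^2/2d)$ with a $\frac12$-net of the sphere of size at most $5^d$. $\blacksquare$

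## III. Results: Recovery threshold and limit error

### A. Recovery condition

The positive side of the threshold follows from the exact recovery condition of [3], as in [1].

**Theorem 1.** *Let $m\le\sqrt d/5$. With probability at least $1-e^{-c\sqrt d}$, for every choice of the $\omega_k$, Algorithm 1 selects only atoms of $S$, its limit is $x^*$, and*
$$\|r_k\|_2^2\le\big(1-\eta^2/(32m)\big)^k\|y\|_2^2 .$$

*Proof.* Let $\Pi$ be the orthogonal projection on the span of $\Phi_S$. By (7), with probability at least $1-ne^{-d/(16m)}$, every $j\notin S$ satisfies $\|\Pi\varphi_j\|_2^2<1/(4m)$. On the event (5), this gives
$$\|\Phi_S^+\varphi_j\|_1\le2\sqrt m\,\|\Pi\varphi_j\|_2<1 .$$
For a nonzero $r$ in the span of $\Phi_S$, it follows that
$$|\langle\varphi_j,r\rangle|=|\langle\Phi_S^+\varphi_j,\Phi_S^tr\rangle|<\|\Phi_S^tr\|_\infty .$$
By induction, every selection lies in $S$. The rate follows from (2) and (8), and the injectivity of $\Phi_S$ gives $x_\infty=x^*$. $\blacksquare$

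### B. Failure beyond the square root

For $\chi\ge1$, we call $x^*$ *$\chi$-flat* if at least $m/2$ of its entries have magnitude at least $\|x^*\|_2/(\chi\sqrt m)$. The next theorem is the main result.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $A=(\varepsilon\eta)^{-C}$. Let Algorithm 1 be $\varepsilon$-smoothed, let $x^*$ be $\chi$-flat with $\chi\le e^{\sqrt d}$, and let $m\ge A\sqrt d$. Then, with probability at least $1-e^{-cm}$,*
$$\mathrm{err}\ge\exp\!\big(-\chi\,\log^2(en/d)\,e^{Ad/m}\big)\qquad\text{and}\qquad\|x_\infty\|_0>d-m .$$

The proof is in Appendix A. It supposes that the limit is extremely close to $x^*$ and proceeds in three steps.

1. An atom that has been selected keeps being selected, since a perturbed step is unlikely to leave its coefficient at the right value. Fresh randomness thus keeps entering many coordinates, and the normalized residual visits many well-separated points.
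2. An unused Gaussian atom is unlikely to have a small correlation with all these points. The set of selected atoms must therefore grow until it is linearly dependent.
3. The iterate then has a random component in $\ker\Phi$. Later steps see only the residual, so they cannot remove this component.

**Remark 1 (Small perturbations).** If $m\ge d^{1/2+\alpha}$, Theorem 2 applies as soon as $\varepsilon\eta\ge d^{-\alpha/C}$. Hence no exact recovery guarantee in this range can tolerate relative errors of size $d^{-\alpha/(2C)}$ in both the line search and the radius.

**Remark 2 (The radius).** Suppose that $\beta=\|x^*\|_1$ and that Basis Pursuit recovers $x^*$. Then $x^*$ is the only solution of (1). A damped step keeps at least half of the decrease of an exact step, so the usual $O(1/k)$ bound gives $x_k\to x^*$. The failure in Theorem 2 thus comes from the slack, which is also the source of the exponential rate.

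### C. Size of the limit error

The double exponential in Theorem 2 is the correct order of magnitude.

**Theorem 3.** *Let the sequence $(\omega_k)$ be independent of $\Phi$. Exact line search is allowed. If $d\ge C\eta^{-1}m\log(en/m)$, then with probability at least $1-e^{-cd/m}$,*
$$\mathrm{err}\le\exp(-e^{cd/m}).$$

The proof is in Appendix B.

**Corollary 1.** *Under the hypotheses of Theorems 2 and 3, with probability at least $1-2e^{-cd/m}$,*
$$c\,\frac dm\le\log\log\frac1{\mathrm{err}}\le2A\,\frac dm+\log\chi .$$

*Proof.* Combine the two theorems, using $m\ge d/m$ and $\log(en/d)\le d/m$. $\blacksquare$

**Corollary 2.** *Fix $\varepsilon$, $\eta$, $\chi$ and the ratios $n/d\ge2$ and $m/d\in(0,\frac12]$. As $d\to\infty$, the error of the $\varepsilon$-smoothed algorithm stays above a positive constant with probability tending to one.*

*Proof.* The bound of Theorem 2 depends only on the fixed parameters. $\blacksquare$

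Basis Pursuit recovers $x^*$ exactly below a positive critical value of $m/d$ [6]. For smoothed FW and MP, the corresponding critical value is zero, even if one asks only for a vanishing relative error.

## IV. Consequences for Numerical Simulations

We report no new experiments. Those of [1] use $n=2d$, Gaussian coefficients and, for the study of the sparsity, $\beta=8\|x^*\|_1$. Then $\eta=7/8$, and $x^*$ is $2$-flat with probability tending to one as $m$ grows. Our theorems apply asymptotically to this model with smoothed steps. The constants are too crude for predictions at a given $d$.

First, the residual cannot certify recovery. By (2) and (G1), its squared norm contracts by a factor $1-c\eta^2/d$ at each step for every $m$, including when the limit is wrong.

Second, the coefficient error reveals the threshold only at very high precision. Take $n=2d$, fix $\varepsilon,\eta,\chi$, and declare success when $\mathrm{err}\le\xi$ for a small tolerance $\xi$. Theorems 1–3 place the transition at
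$$d\asymp\min\{m^2,\ m\log\log(1/\xi)\}.$$
At a fixed tolerance the transition looks linear in $m$, and it barely moves when the tolerance is tightened.

These statements concern the limit of the iteration. Whenever $\|x_\infty-x^*\|_2$ is less than half the smallest nonzero magnitude of $x^*$, keeping the $m$ largest entries and refitting still recovers $x^*$.

## V. Conclusion

With a perturbed line search and an oversized radius, FW recovers a sparse vector exactly from a Gaussian dictionary only up to $m\asymp\sqrt d$. The same holds for MP. Beyond this threshold, both algorithms converge to a dense vector, whose error is doubly exponentially small in $d/m$.

The main open question is whether Theorem 2 holds for $\varepsilon=0$. A proof along our lines would have to show that the deterministic residuals do not settle near a short periodic orbit.

## Appendix A: Proof of Theorem 2

### A. A density bound for adaptive updates

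We use the following form of Ville's inequality. Let $(\mathcal F_k)$ be a filtration, let $D_k\ge0$ be bounded and $\mathcal F_{k+1}$-measurable, and put $\psi_k=\mathbb E[e^{D_k}-1\mid\mathcal F_k]$. Then $\exp\sum_{k<K}(D_k-\psi_k)$ is a nonnegative supermartingale, so
$$\mathbb P\Big(\exists K:\ \sum_{k<K}(D_k-\psi_k)\ge u\Big)\le e^{-u}. \tag{9}$$

**Lemma 3.** *Let $(w_k)$ be an adapted sequence of vectors. Suppose that $w_{k+1}$ differs from $w_k$ only in an $\mathcal F_k$-measurable coordinate $j_k$. Suppose also that, given $\mathcal F_k$, the new value has a density bounded by $h_k$. Then for every nonempty set $J$ of coordinates, every $H>0$, every Borel set $Z\subset\mathbb R^J$ and every finite random time $\tau$,*
$$\mathbb P\Big(J\subset\{j_0,\dots,j_{\tau-1}\},\ \sum_{k<\tau}h_k\le H,\ w_\tau[J]\in Z\Big)\le\Big(\frac{eH}{|J|}\Big)^{|J|}\operatorname{vol}Z .$$

*Proof.* By a covering argument, it suffices to treat a cube $Z=\prod_{j\in J}Z_j$ of side $\kappa<|J|/H$. Call step $k$ a *hit* if $j_k\in J$ and $w_{k+1}[j_k]\in Z_{j_k}$. On the event considered, the last update of each $j\in J$ before $\tau$ is a hit. There are thus at least $|J|$ hits.

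Let $e^u=|J|/(\kappa H)$. Put $D_k=u$ for a hit and $D_k=0$ otherwise. Then $\psi_k\le e^u\kappa h_k$, so on the event
$$\sum_{k<\tau}(D_k-\psi_k)\ge(u-1)|J| .$$
By (9), its probability is at most $(e\kappa H/|J|)^{|J|}$. $\blacksquare$

### B. Parameters and windows

Put
$$a=\frac{\|x^*\|_2}{\chi\sqrt m},\quad B=\frac{200C_0}{\varepsilon\eta^3},\quad R=10^5B^2,\quad \delta=\frac{c_0}{2R^{100}},\quad \Gamma=15+\log\frac nm .$$
Let $M$ be the smallest multiple of $10$ with $M\ge\chi\exp(C_1d/(\delta^2m))$, where $C_1\ge1$ is an absolute constant fixed in Lemma 8. Put
$$N=\lceil2\Gamma^2\rceil,\quad L=(N+1)M,\quad \Lambda_\ell=\frac{am}{Bd}R^{-\ell},\quad \zeta=\frac{\sqrt m\,\Lambda_L}{4(R^5e^\Gamma)^{20}} .$$

We have $\Gamma\le16d^{1/4}$, $\chi\le e^{\sqrt d}$ and $m\ge A\sqrt d$. If the exponent in $A$ is large enough, it follows that
$$M\ge B^2\chi d/m,\qquad L\le\min(3\Gamma^2M,e^{m/2}),\qquad 6\Gamma^2\log R\le m/400 . \tag{10}$$
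Using also $\Gamma\le16(d/m)\log(en/d)$, we get
$$\zeta/\|x^*\|_2\ge R^{-2L}\ge\exp\big(-\chi\log^2(en/d)\,e^{Ad/m}\big).$$
For the error bound, it therefore suffices to show that the event
$$\mathcal A=\{\|x_\infty-x^*\|_2\le\zeta\}$$
has probability at most $e^{-cm}$.

Define
$$K_\ell=\min\{k:\lambda_k\le\Lambda_\ell\},\qquad T_\ell=S\cup\{i_k:k<K_\ell\},\qquad u_\ell=r_{K_\ell}/\Lambda_\ell .$$
*Window $\ell$* consists of the steps $K_{\ell-1}\le k<K_\ell$. By construction,
$$|\langle\varphi_j,u_\ell\rangle|\le1\quad\text{for all } j \text{ and } \ell. \tag{11}$$

**In Lemmas 4–7 we fix a regular dictionary.** Probabilities then refer to the $\omega_k$, and $\mathcal F_k$ is generated by $\omega_0,\dots,\omega_{k-1}$.

Let $P_k=\prod_{j<k}(1-t_j/\beta)$. Flatness gives $\beta\ge am/2$. By (3) with $U^2=C_0d$,
$$\sum_{k\ge K_0}t_k\le2C_0d\Lambda_0/\eta\le am/4\le\beta/2 .$$
By (2), (3) and (G3),
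$$-\log P_\infty\le\frac4{\eta^2\beta}\sum_kt_k\le\frac{16C_0^{3/2}}{\eta^3}\chi\sqrt{d/m}\le M .$$
Hence
$$P_\infty\ge P_{K_0}/2,\qquad P_\infty\ge e^{-M}. \tag{12}$$

The rescaled iterate $z_k=x_k/P_k$ changes in only one coordinate at each step:
$$z_{k+1}=z_k+\sigma_k\,\frac{\omega_kt_k^*}{P_k(1-\omega_kt_k^*/\beta)}\,e_{i_k}. \tag{13}$$
The derivative of this fraction in $\omega_k$ is at least $\eta\lambda_k/(4P_k)$. Given $\mathcal F_k$, the new coordinate therefore has a density bounded by $4P_k/(\varepsilon\eta\lambda_k)$.

### C. Anti-concentration inside a window

Fix $\ell\ge1$ and write $\bar x=x_{K_{\ell-1}}$. Call a pair $(\sigma,i)$ a *vertex*. For $k\ge K_{\ell-1}$, define nonnegative weights $p_k$ on the vertices by $p_{K_{\ell-1}}=0$ and
$$p_{k+1}=(1-t_k/\beta)p_k+t_ke_{(\sigma_k,i_k)} .$$
Then the iterate is an affine function of the weights:
$$x_k=\bar x+\sum_{(\sigma,i)}p_k[\sigma,i]\,(\sigma e_i-\bar x/\beta). \tag{14}$$

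**Lemma 4.** *Condition on $\mathcal F_{K_{\ell-1}}$. Let $s\ge1$ be an integer, let $J$ be a nonempty set of at most $2s$ vertices, and let $0<\rho\le1$. Let $E\subset\mathbb R^J$ be a subspace of dimension at least $s/20$. Let $Z\subset\mathbb R^J$ be a Borel set in which any two points whose difference lies in $E$ are within distance $\rho\sqrt s$.*

*For any random time $\tau\in[K_{\ell-1},K_\ell]$, the following three conditions hold together with probability at most $R^{4s}\rho^{s/20}$:*

1. *the set of vertices used in $[K_{\ell-1},\tau)$ is $J$;*
2. *$\|r_k\|_2^2\le C_0s\lambda_k^2$ throughout that interval;*
3. *$p_\tau/\Lambda_\ell\in Z$.*

*Proof.* Put $Q_k=P_k/P_{K_{\ell-1}}=1-\|p_k\|_1/\beta$. By (12), $Q_k\ge\frac12$. As in (13), the vector $w_k=p_k/Q_k$ changes in one coordinate per step, with conditional density at most $h_k=4/(\varepsilon\eta\lambda_k)$. Under condition 2, inequalities (4) and (3) give
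$$\sum_{K_{\ell-1}\le k<\tau}h_k\le Bs/\Lambda_\ell,\qquad \|p_\tau\|_1\le BRs\Lambda_\ell .$$

On the part of $\mathbb R_+^J$ where $Q=1-\|p\|_1/\beta\ge\frac12$, the map $p\mapsto p/Q$ has Jacobian $Q^{-|J|-1}\le2^{|J|+1}$. By Lemma 3, the law of $p_\tau/\Lambda_\ell$ restricted to conditions 1 and 2 has a density at most
$$2(2eBs/|J|)^{|J|}\le2(eB)^{2s}.$$

It remains to bound the volume of $Z\cap\{p\ge0:\|p\|_1\le BRs\}$. The simplex is covered by $\binom{s+|J|}{|J|}\le8^s$ cubes of side $BR$, and each cube lies in a ball of radius $BR\sqrt s$. In any dimension, a ball of radius $\sqrt s$ has volume at most $e^{\pi s}$. By Fubini's theorem along $E$ and $E^\perp$, the volume is at most $8^se^{2\pi s}(BR)^{2s}\rho^{s/20}$.

Since $R=10^5B^2$, the product of the density and volume bounds is at most $R^{4s}\rho^{s/20}$. $\blacksquare$

Call window $\ell$ *rich* if it uses at least $|T_{\ell-1}|/3$ distinct atoms and
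$$|T_\ell|\le\min\{(1+1/\Gamma)|T_{\ell-1}|,\ 8d/5\}.$$

**Lemma 5 (Separation).** *With probability at least $1-e^{-m}$, every rich window $\ell\le L$ satisfies*
$$\|u_\ell-u_{\ell'}\|_2>\delta\sqrt{2|T_{\ell-1}|}\quad\text{for all }\ell'<\ell .$$

*Proof.* Fix $\ell'<\ell$, condition on $\mathcal F_{K_{\ell-1}}$, and put $q=|T_{\ell-1}|$ and $s=2q$. A rich window adds at most $q/\Gamma$ atoms. The number of possible sets $T_\ell$ is thus at most $(en\Gamma/q)^{q/\Gamma}\le e^s$. Its vertex set $J$ then has at most $(4e)^s$ possible values. Condition 2 of Lemma 4 holds by (G1).

Fix such a $J$. By (14),
$$u_\ell=(r_{K_{\ell-1}}-\Psi p_{K_\ell})/\Lambda_\ell,$$
where $\Psi$ has the columns $\sigma\varphi_i-\Phi\bar x/\beta$ for $(\sigma,i)\in J$. Up to signs and a rank-one perturbation, $\Psi$ contains a submatrix $\Phi_I$ with $|I|=\lfloor s/7\rfloor\le d/2$. By (G2) and interlacing, $\Psi$ has at least $\lfloor s/7\rfloor/2-1\ge s/20$ singular values that are at least $c_0$. Let $E$ be the span of the corresponding right singular vectors.

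The inequality $\|u_\ell-u_{\ell'}\|_2\le\delta\sqrt s$ places $p_{K_\ell}/\Lambda_\ell$ in a set $Z$ as in Lemma 4, with $\rho=2\delta/c_0=R^{-100}$. Summing over $J$, this happens for a rich window with probability at most $(4e/R)^s\le e^{-2m}$. By (10), there are at most $L^2\le e^m$ pairs $(\ell',\ell)$. $\blacksquare$

**Lemma 6 (Dependent atoms).** *The probability that $\mathcal A$ holds and that some window $\ell\le L$ uses at least $s=\lceil1.1d\rceil$ distinct atoms is at most $e^{-m}$.*

*Proof.* Fix $\ell$ and condition on $\mathcal F_{K_{\ell-1}}$. Let $\tau$ be the first time by which the window has used $s$ distinct atoms, or $K_\ell$ if there is no such time. This is a finite stopping time, so $\omega'=(\omega_{\tau+j})_{j\ge0}$ is independent of $\mathcal F_\tau$. We may therefore fix $\omega'$.

Since $\Phi x_k=y-r_k$, all selections and step sizes from time $\tau$ on are functions of $r_\tau$ and $\omega'$. Thus
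$$x_\infty=f(r_\tau)\,x_\tau+F(r_\tau)$$
for measurable functions $f$ and $F$. By (12), $f(r_\tau)=P_\infty/P_\tau\ge\frac12$.

On the event considered, the vertex set $J$ used in $[K_{\ell-1},\tau)$ has at most $\binom ns3^s\le(4e^\Gamma)^s$ possible values. Fix one, and choose one vertex of $J$ for each of its $s$ atoms. Let $E$ consist of the vectors $p$ supported on the chosen vertices such that
$$\sum p[\sigma,i]=0,\qquad \sum p[\sigma,i]\,\sigma\varphi_i=0 .$$
Its dimension is at least $s-d-1\ge s/20$. By (14), moving $p_\tau$ along $E$ leaves $r_\tau$ unchanged and moves $x_\tau$ isometrically.

Let $Z$ be the set of values of $p_\tau/\Lambda_\ell$ for which $f\ge\frac12$ and $\|x_\infty-x^*\|_2\le\zeta$. Two points of $Z$ whose difference lies in $E$ are within distance $4\zeta/\Lambda_\ell\le\rho\sqrt s$, where $\rho=(R^5e^\Gamma)^{-20}$. Condition 2 of Lemma 4 holds by (G1), because $s\ge d$.

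Summing the bound of Lemma 4 over $J$ gives $(4/R)^s\le e^{-d}$. Summing over $\ell$ gives $Le^{-d}\le e^{-m}$. $\blacksquare$

### D. Selected atoms keep being selected

For $1\le b\le N$, *block $b$* consists of the windows $bM<\ell\le(b+1)M$. It is *quiet* if
$$|T_{(b+1)M}|\le(1+1/\Gamma)|T_{bM}| .$$
Some block is quiet, since otherwise $n\ge m(1+1/\Gamma)^N\ge me^\Gamma>n$.

**Lemma 7 (Activity).** *Outside an event of probability at most $e^{-m}$, the following holds. If $\mathcal A$ occurs and block $b$ is quiet, then at least $M/5$ of its windows each use at least $0.95\,|T_{bM}|-m/2$ distinct atoms.*

*Proof.* **The exceptional event.** Let $\Theta$ be the set of multiples of $\Lambda_L/\|x^*\|_2$ in $[1,2e^M]$. It has at most $\sqrt m\,R^{2L}$ elements. For a block $b$, let $\mathcal L=\{bM+1,\dots,bM+M/2\}$ be its first half. For $\theta\in\Theta$, define
$$D_k=\#\big\{\ell\in\mathcal L:\ k<K_{\ell-1},\ \ |z_{k+1}[i_k]-\theta x^*[i_k]|\le2B\theta\Lambda_\ell\big\}.$$
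By (9) and (10), outside an event of probability at most $N\sqrt m\,R^{2L}e^{-Mm/200}\le e^{-m}$,
$$\sum_{k<K}D_k\le\frac{Mm}{200}+\sum_{k<K}\psi_k\quad\text{for all } b,\ \theta \text{ and } K. \tag{15}$$

Assume (15) and $\mathcal A$. Let $b$ be quiet, and put $q=|T_{bM}|$ and $K=K_{bM+M/2}$. By (12), we can choose $\theta\in\Theta$ with
$$0\le\theta-1/P_\infty\le\Lambda_L/\|x^*\|_2 .$$
In particular $\theta P_\infty\le2$. By (G1), Lemma 1 applies with $U^2=2C_0q$ from time $0$ to the end of the block.

**Bound on $\sum D_k$.** Let $\ell(k)$ be the smallest $\ell\ge bM$ with $k<K_\ell$. It is $\mathcal F_k$-measurable. If $D_k\ge j\ge1$, the new coordinate lies in a prescribed interval of length $4B\theta\Lambda_{\ell(k)}R^{-j}$. The density bound following (13) gives, for each fixed $\theta$,
$$\psi_k\le\sum_{j\ge1}e^j\,\mathbb P(D_k\ge j\mid\mathcal F_k)\le\frac{48B\theta\,\Lambda_{\ell(k)}P_k}{R\,\varepsilon\eta\lambda_k}.$$
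Let $bM\le\ell\le bM+M/2$. Then $\Lambda_\ell\le P_\infty\Lambda_0$ by (12). Splitting the next sum at $K_0$ and using (4) and (12), we get
$$\sum_{k<K_\ell}\frac{P_k}{\lambda_k}\le\frac{48C_0q}{\eta^2}\Big(\frac1{\Lambda_0}+\frac{2P_\infty}{\Lambda_\ell}\Big)\le\frac{144C_0qP_\infty}{\eta^2\Lambda_\ell}.$$
Each value of $\ell(k)$ therefore contributes at most $70B^2q/R\le q/1000$ to $\sum_{k<K}\psi_k$. There are at most $M$ such values, and $m\le q$. Hence (15) yields
$$\sum_{k<K}D_k\le0.006\,Mq. \tag{16}$$

**Counting unused atoms.** Fix $\ell\in\mathcal L$. Apply (3) inside the block, and again after it with $U^2=C_0d$. Since $dR^{-M/2}\le m$,
$$P_\infty\|z_\infty-z_{K_\ell}\|_1\le\sum_{k\ge K_\ell}t_k\le\frac{4C_0q\Lambda_\ell+2C_0d\Lambda_{(b+1)M}}\eta\le\frac{6C_0q\Lambda_\ell}\eta .$$
On $\mathcal A$, it follows that
$$\sum_{i\in T_{bM}}|x^*[i]-P_\infty z_{K_\ell}[i]|\le\sqrt q\,\zeta+\frac{6C_0q\Lambda_\ell}\eta\le\frac{Bq\Lambda_\ell}{40}.$$
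So all but at most $q/40$ indices $i\in T_{bM}$ satisfy
$$|x^*[i]-P_\infty z_{K_\ell}[i]|\le B\Lambda_\ell. \tag{17}$$

An index that satisfies (17) and is not used in window $\ell$ is of one of two kinds.

- It has not been selected before $K_\ell$. Then $i\in S$ and $|x^*[i]|\le B\Lambda_\ell<a$. By flatness, there are at most $m/2$ such indices.
- Its last selection before $K_\ell$ is at a step $k<K_{\ell-1}$. Then $z_{K_\ell}[i]=z_{k+1}[i]$. By (17) and the choice of $\theta$, the level $\ell$ is counted in $D_k$.

Distinct pairs $(i,\ell)$ of the second kind give distinct pairs $(k,\ell)$. By (16), at most $0.24M$ windows of $\mathcal L$ have more than $q/40$ indices of the second kind. More than $M/5$ windows of $\mathcal L$ remain, and each uses at least $q-q/40-q/40-m/2$ atoms. $\blacksquare$

### E. Separated residuals force new selections

The last lemma uses the randomness of both the dictionary and the steps.

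**Lemma 8.** *The following event has probability at most $e^{-n}$. There are a set $T$ with $|T|\le4n/5$, and $M/5$ indices $\ell$ with $T_\ell\subset T$, such that the corresponding vectors $u_\ell$ have norms at most $\sqrt{C_0|T|}$ and mutual distances at least $\delta\sqrt{|T|}$.*

*Proof.* Fix $T\supset S$. Run Algorithm 1 on the atoms of $T$ alone, with the same $y$, $\beta$, $(\omega_k)$ and levels. This defines vectors $u_\ell^T$ that are independent of $(\varphi_j)_{j\notin T}$. If $T_\ell\subset T$, the two runs agree up to time $K_\ell$, and $u_{\ell'}^T=u_{\ell'}$ for all $\ell'\le\ell$.

If the restricted run contains a family of $M/5$ vectors with the stated norms and distances, let $\mathcal U$ be one whose largest index is minimal, with ties broken lexicographically. This family depends only on $\Phi_T$ and $(\omega_k)$. If the event of the lemma occurs with this $T$, then $\mathcal U$ exists and consists of vectors of the full run. By (11), every $j\notin T$ then satisfies
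$$\max_{u\in\mathcal U}\langle\varphi_j,u\rangle\le1. \tag{18}$$

Condition on $\Phi_T$ and $(\omega_k)$. Write $\varphi_j=g/\|g\|_2$ with $g$ standard Gaussian, and put $Y=\max_{u\in\mathcal U}\langle g,u\rangle$. Sudakov's minoration and Gaussian concentration [18, Chapters 5 and 7] give
$$\mathbb EY\ge c\delta\sqrt{|T|\log(M/5)}\ge c\sqrt{C_1|T|\,d/m},\qquad \mathbb P\Big(Y\le\frac{\mathbb EY}2\Big)\le\exp\Big(-\frac{(\mathbb EY)^2}{8C_0|T|}\Big).$$
Since $|T|\ge m$ and $d\ge m$, we can fix the absolute constant $C_1$ so that $\mathbb EY\ge4\sqrt d$ and the last probability is at most $e^{-10}$.

We also have $\mathbb P(\|g\|_2>2\sqrt d)\le e^{-d/2}$. Hence (18) has probability at most $e^{-9}$, independently for each of the at least $n/5$ atoms outside $T$. The union bound over $T$ gives $2^ne^{-9n/5}\le e^{-n}$. $\blacksquare$

### F. End of the proof

*Proof of Theorem 2.* Discard the exceptional events of Lemmas 2 and 5–8. Their total probability is at most $e^{-cd}+3e^{-m}+e^{-n}\le e^{-cm}$.

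Suppose that $\mathcal A$ occurs. Take a quiet block $b$ and put $q=|T_{bM}|$. By Lemma 7, at least $M/5$ of its windows each use at least $0.95q-m/2$ atoms.

- If $q\ge3d/2$, these windows use at least $1.175d$ atoms, because $m\le d/2$. Lemma 6 excludes this.
- If $q<3d/2$, put $T=T_{(b+1)M}$. Then $|T|\le16q/15\le8d/5\le4n/5$. Each of these windows uses at least $0.45q\ge|T|/3$ atoms, so it is rich. By Lemma 5, their vectors $u_\ell$ have mutual distances at least $\delta\sqrt{2q}\ge\delta\sqrt{|T|}$. By (G1), their norms are at most $\sqrt{C_0|T|}$. Lemma 8 excludes this.

Hence $\mathcal A$ does not occur, which proves the error bound.

Finally, $x_\infty-x^*$ is a nonzero vector of $\ker\Phi$. Almost surely every $d$ atoms are linearly independent, so this vector has more than $d$ nonzero entries. Therefore $\|x_\infty\|_0>d-m$. $\blacksquare$

## Appendix B: Proof of Theorem 3

In this appendix, put $U^2=8m$ and $L=\lceil e^{d/(4096m)}\rceil$. Let $k^\circ$ be the first time at which $\|r_k\|_2\le2^{-L}\|y\|_2$ or $\|r_k\|_2>U\lambda_k$.

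**Lemma 9.** *Each atom $j\notin S$ is selected before time $k^\circ$ with probability at most $e^{-d/(2048m)}$.*

*Proof.* Consider the run with $\varphi_j$ removed from the dictionary. It is independent of $\varphi_j$, and we condition on it. In this proof, $r_k$, $\lambda_k$, $t_k$ and $v_k$ refer to this reduced run.

Call $k$ *early* if $\|r_k\|_2>2^{-L}\|y\|_2$ and $\|r_h\|_2\le U\lambda_h$ for all $h<k$. Put $\tilde\lambda_k=\max(\lambda_k,\|r_k\|_2/U)$. If the full run first selects $j$ at a time $k<k^\circ$, the two runs agree until then. Hence $k$ is early and $|\langle\varphi_j,r_k\rangle|\ge\tilde\lambda_k$.

Let $k<k'$ be early. We have $\langle r_k,v_h\rangle\le2\lambda_k$ for all $h$, so (3) gives
$$\|r_k-r_{k'}\|_2^2\le2\langle r_k,r_k-r_{k'}\rangle\le\frac{8U\lambda_k}\eta\big(\|r_k\|_2-\|r_{k'}\|_2\big). \tag{19}$$

Split the early times into classes defined by
$$\varrho/2<\|r_k\|_2\le\varrho,\qquad 2^{i-1}\varrho\le U\tilde\lambda_k<2^i\varrho,$$
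where $\varrho$ takes $L$ dyadic values and $i\ge0$. Write $\varphi_j=g/\|g\|_2$ with $g$ standard Gaussian.

Within a class, (19) bounds the variances of the increments of $\langle g,r_k\rangle$ by those of a Brownian motion on an interval of length $4\cdot2^i\varrho^2/\eta$. The Sudakov–Fernique inequality [18, Chapter 7] and the hypothesis $d\ge Cm/\eta$ give
$$\mathbb E\max_k\langle g,r_k\rangle\le2\varrho\sqrt{2^i/\eta}\le\frac{2^i\varrho\sqrt d}{8U}.$$

Outside an event of probability $e^{-d/4}$, we have $\|g\|_2\ge\sqrt d/2$. Selection within the class then requires $|\langle g,r_k\rangle|\ge2^i\varrho\sqrt d/(4U)$. By Gaussian concentration, this has probability at most $2\exp(-4^id/(1024m))$. The total probability is at most
$$e^{-d/4}+2L\sum_{i\ge0}e^{-4^id/(1024m)}\le e^{-d/(2048m)}.\qquad\blacksquare$$

*Proof of Theorem 3.* By Lemma 9 and Markov's inequality, more than $m$ atoms outside $S$ are selected before $k^\circ$ with probability at most $(n/m)e^{-d/(2048m)}\le e^{-cd/m}$. Discard this event. Assume also (G1) and (5) with $s=2m$, which fail with probability at most $e^{-cd}$.

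The vector $x^*-x_{k^\circ}$ is then $2m$-sparse, so (8) gives $\|r_{k^\circ}\|_2\le U\lambda_{k^\circ}$. By the definition of $k^\circ$,
$$\|r_{k^\circ}\|_2\le2^{-L}\|y\|_2\le2^{1-L}\|x^*\|_2 .$$
Put $h=x_\infty-x^*$. By (5), and by (3) with $C_0d$ in place of $U^2$,
$$\|h\|_1\le\|x_{k^\circ}-x^*\|_1+2\sum_{k\ge k^\circ}t_k\le\frac{C\sqrt d}\eta\,2^{-L}\|x^*\|_2 .$$

Split $h$ into blocks $h_0,h_1,\ldots$ of $m$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/\sqrt m$. Since $\Phi h=0$, (5) gives $\|h_0\|_2\le4\sum_{i\ge1}\|h_i\|_2$. Hence $\|h\|_2\le5\|h\|_1/\sqrt m$, and
$$\mathrm{err}\le\frac C\eta\sqrt{\frac dm}\;2^{-L}\le\exp(-e^{cd/m}),$$
where the last step uses $d/m\ge C/\eta$. $\blacksquare$
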